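\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tb}{\tilde b}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ax}{ax}

\begin{document}
\begin{frontmatter}

\title{A global observer for gyro biases from time-reversible random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Gyro bias estimation; nonlinear observer; time reversibility; stochastic approximation; navigation systems.
\end{keyword}

\begin{abstract}
We ask whether the unknown inertial vectors that feed the gyro bias observer of Martin and Sarras have to be constant. We let them be stationary random processes, independent of the motion, under a mixing and a regularity assumption, and we let the bias gain decrease with time. For all large filter gains, the estimate converges almost surely to the true bias, from every initial state and for every bounded angular velocity, if and only if the vectors are time-reversible to second order and not confined to a common line. A single zero-mean isotropic vector is thus enough, even when the attitude is unobservable. A suitable tuning gives the rate $t^{-1/2}$, which cannot be improved in general. For noise-free measurements of isotropic Ornstein--Uhlenbeck vectors, constant matched gains and a smooth bounded angular velocity, the error converges in law to an explicit Gaussian that does not depend on the motion.
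\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

The rate gyros of a satellite or an aerial vehicle are biased, and the biases are usually estimated with the help of vector sensors. If $R$ is the orientation matrix, such a sensor delivers $\alpha=R^Ta$, where $a$ is a vector in inertial axes. When $a$ is constant, $\dot\alpha=\alpha\times\omega$. Two independent vectors then determine the angular velocity~$\omega$, hence the biases, and the values of these vectors are not needed.

Real fields fluctuate. When the fluctuation is small it can be treated as a disturbance. When it is as large as the field itself, there may be no fixed direction left, and a rotation of the body seems impossible to tell from a change of the field. There is nevertheless a statistical difference between the two. A field whose law is unchanged by reversing time has symmetric correlation matrices \citep{Onsager1931}, and so turns as much one way as the other. A bias makes it appear to turn in a preferred sense.

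As far as we know, the observers with a proof of exact convergence rely on one of three kinds of information. i)~The inertial vectors are constant. This is the setting of \cite{Mahony2008}, of the global designs of \cite{Batista2012} and \cite{MS2016,MS2017}, and of \cite{Yi2023}, where a single vector suffices if the motion is exciting. The unknown but static scene of \cite{Zarrouati2013} plays the same role. ii)~The vectors vary, but are known functions of time, see \cite{Grip2012}, \cite{ChangLee2018} and \cite{Gamagedara2019}. iii)~They are reconstructed with an additional sensor, as in \cite{Grip2015}.

\cite{MS2016} point out that their observer never uses the values of the inertial vectors, and suggest that it could serve when these vary slowly. Their theorem covers constant vectors only, and in their simulation a disturbance of one vector is partly mistaken for a change of bias. This raises the question of \emph{which} variations leave the bias estimate exact.

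In this paper, we answer the question for stationary mixing vectors of unknown law that are independent of the motion (Assumption~\ref{as:main}). The observer is unchanged, except that its bias gain decreases with time. It can be tuned to converge globally, on an open set of gains, exactly when the correlation matrices are symmetric and the vectors are not confined to a common line (Theorem~\ref{th:main}). The fluctuations need be neither small nor slow, the means may vanish, and the body may be at rest. Every filter gain works for functions of a reversible Markov process. For differentiable vectors it suffices to exceed the root-mean-square bandwidth, and this threshold is sharp. We also find a model in which the original constant-gain observer is exactly solvable (Theorem~\ref{th:gibbs}).

The one-axis version of the problem has a long history. There the observer is a frequency-locked loop, and it is classical that such devices find the center of a symmetric spectrum, see \cite{Miller1972} and \cite{Gardner1985}. \cite{Arato1962} estimate the rotation rate of a planar Ornstein--Uhlenbeck process, and \cite{Viterbi1963} gives the exact stationary law of a first-order phase-locked loop. The false locks met below are akin to the inconsistent $M$-estimators of \cite{Freedman1982}. With three axes and an arbitrary motion, the bias error no longer acts as a shift of the spectrum. Our main step is a dissipation inequality, \eqref{eq:diss}, valid for every error and every motion. It uses positive kernels in the manner of \cite{Nohel1976}. The passage to the random system follows the perturbed test function method, see \cite{Kushner2003}.

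Section~\ref{sec:model} sets up the model. Section~\ref{sec:observer} contains the convergence theorem and the tuning rules. Section~\ref{sec:example} treats the solvable example, which also gives the lower bound on the rate.

\section{The design model}\label{sec:model}

The orientation $R\in\mathrm{SO(3)}$ obeys $\dot R=R\omega_\times$, where $\omega_\times v:=\omega\times v$. The angular velocity is a deterministic measurable function with $\abs\omega\le c_\omega$, which we extend by zero to $t<0$. A random motion independent of the processes below is handled by conditioning.

The body carries a gyro with a constant bias $b\in\RR^3$, and $n\ge1$ vector sensors. The measurements are
\begin{align}
\omega_m&=\omega+b,\label{eq:gyro}\\
dy_j&=R^Ta_j\,dt+\Sigma_j\,dw_j,\qquad j=1,\dots,n.\label{eq:meas}
\end{align}
The $w_j$ are independent standard Brownian motions in $\RR^3$, and the $\Sigma_j$ are constant, possibly zero, matrices. The inertial vectors $a_j(t)$ are random and unknown. Their uncentered correlation matrices are
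\[
C_j(s):=\EE\bigl[a_j(s)a_j(0)^T\bigr],\qquad s\ge0.
\]
We write $\abs\cdot$ for the Euclidean and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{assum}\label{as:main}
The process $(a_1,\dots,a_n)$ is stationary and c\`adl\`ag, with finite moments of all orders. It is adapted to a filtration $(\mathcal G_t)$ independent of the~$w_j$. Moreover:
\begin{itemize}
\item[(a)] for every $p<\infty$ there is $\psi_p\in L^1(0,\infty)$ such that, for $t\ge s\ge r$,
\[
\bigl\|\EE[a_j(t)a_j(s)^T|\mathcal G_r]-C_j(t-s)\bigr\|_p\le\psi_p(s-r);
\]
\item[(b)] $C_j$ is locally absolutely continuous on $[0,\infty)$, and $\sup_{s\ge0}\int_s^{s+1}\abs{C_j'}<\infty$.
\end{itemize}
\end{assum}

The assumption holds for constant vectors, for affine functions of the state of a stable linear system driven by white noise, and for functions of an irreducible finite Markov chain, both in steady state. The $a_j$ may depend on one another.

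We say $a_j$ is \emph{reversible to second order} if $C_j(s)=C_j(s)^T$ for all~$s$. This is the case when $a_j(-t)$ and $a_j(t)$ have the same law as processes. We denote by $\mathcal E_j$ the range of $C_j(0)$. Since $a_j\in\mathcal E_j$ almost surely, $C_j(s)$ takes its values in $\mathcal E_j$ and vanishes on~$\mathcal E_j^\perp$.

The objective is to recover $b$ from \eqref{eq:gyro}--\eqref{eq:meas}.

\section{The observer}\label{sec:observer}

We study the observer
\begin{align}
d\hat\alpha_j&=\hat\alpha_j\times(\omega_m-\hat b)\,dt-k_j(\hat\alpha_j\,dt-dy_j),\label{eq:obs1}\\
d\hat b&=\eps(t)\sum_jl_j\,\hat\alpha_j\times dy_j,\label{eq:obs2}
\end{align}
understood in the It\^o sense, with gains $k_j,l_j>0$. For $\eps\equiv1$ it is the observer of \cite{MS2016}. In this section
\[
\eps(t):=(t_*+t)^{-\gamma},\qquad t_*\ge1,\quad \tfrac12<\gamma\le1,
\]
so that $\eps\le1$ and $\abs{\dot\eps}\le\eps^2$. In the variables $x_j:=R\hat\alpha_j$ and $\tb:=\hat b-b$, the equations become
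\begin{align}
dx_j&=\bigl(R\tb\times x_j-k_j(x_j-a_j)\bigr)dt+k_jR\Sigma_jdw_j,\label{eq:x}\\
d\tb&=\eps R^T\sum_jl_j\,x_j\times(a_j\,dt+R\Sigma_jdw_j).\label{eq:b}
\end{align}
The term $R\tb\times x_j$ is orthogonal to~$x_j$. It\^o's formula applied to $\abs{x_j}^p$ therefore shows that solutions do not explode, and that
\begin{equation}\label{eq:mom}
\sup_{t\ge0}\|x_j(t)\|_p<\infty\quad\text{for all }p<\infty,
\end{equation}
with bounds independent of~$\eps$.

We call the observer \emph{globally convergent} if $\tb(t)\to0$ almost surely for every bounded~$\omega$, every $R(0)$ and~$b$, and every initial state of \eqref{eq:obs1}--\eqref{eq:obs2}. When $a_j$ is reversible to second order, we call $k_j$ \emph{admissible} if the symmetric matrix
\begin{equation}\label{eq:S}
S_j(\eta):=k_j\int_0^\infty e^{-k_js}\,\frac{\sin\eta s}{\eta}\,C_j(s)\,ds
\end{equation}
is positive definite on $\mathcal E_j$ for every $\eta\in\RR$ (the quotient is $s$ at $\eta=0$). This condition does not involve the motion.

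\begin{thm}\label{th:main}
Let Assumption~\ref{as:main} hold, and fix $\gamma$, $t_*$ and the~$\Sigma_j$. The following are equivalent:
\begin{itemize}
\item[(i)] every $a_j$ is reversible to second order, and $\sum_jC_j(0)$ has rank at least two;
\item[(ii)] there is $k_0$ such that the observer is globally convergent for all $k_j\ge k_0$ and all $l_j>0$;
\item[(iii)] the observer is globally convergent for all gains in some nonempty open subset of $(0,\infty)^{2n}$.
\end{itemize}
Under (i), the observer is globally convergent whenever the $k_j$ are admissible. In that case $t^{\gamma/2}\tb(t)$ is bounded in probability if $\gamma<1$. The same holds for $\gamma=1$ once the $l_j$ are multiplied by a large enough common factor, which may depend on $c_\omega$ and on the~$C_j$.
\end{thm}

\begin{pf}
The letter $c$ denotes positive constants that may change from line to line.

\emph{Step 1: admissible gains.}
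An integration by parts in~\eqref{eq:S} gives, omitting the index~$j$,
\begin{multline}\label{eq:ibp}
\frac{k^2+\eta^2}{k}S(\eta)=C(0)\\
+\int_0^\infty e^{-ks}\Bigl(\cos\eta s+k\frac{\sin\eta s}{\eta}\Bigr)C'(s)\,ds.
\end{multline}
The last integral is bounded, uniformly in~$\eta$, by $\int_0^\infty e^{-ks}(1+ks)\abs{C'(s)}ds$. This tends to zero as $k\to\infty$ by dominated convergence. Under~(i), all large gains are thus admissible.

For fixed $k$, the integral in~\eqref{eq:ibp} tends to zero as $\abs\eta\to\infty$, by the Riemann--Lebesgue lemma. An admissible gain therefore satisfies $S_j(\eta)\succeq c\,C_j(0)/(1+\eta^2)$. If (i) holds and all the $k_j$ are admissible, there are then $\theta>0$ and an orthogonal projector $P$ of rank two with
\begin{equation}\label{eq:coerc}
\sum_jl_jS_j(\eta)\succeq\frac{\theta}{1+\eta^2}P,\qquad\eta\in\RR.
\end{equation}

\emph{Step 2: the mean drift.}
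Let $\ax:\RR^{3\times3}\to\RR^3$ be the linear map such that $\ax(uv^T)=v\times u$. It satisfies $\inner{v}{\ax M}=-\tr(v_\times M)$, and its kernel is the space of symmetric matrices. For a frozen error $z\in\RR^3$, define the rotation matrices $Q_z$ and $\Phi_z$ by $Q_z(0)=\mathrm I$ and
\[
\dot Q_z=-Q_z(Rz)_\times,\qquad\Phi_z(t,s):=Q_z(t)^TQ_z(s).
\]
Then $\partial_t\Phi_z=(Rz)_\times\Phi_z$, and Duhamel's formula gives
\begin{equation}\label{eq:lip}
\abs{\Phi_z(t,s)-\Phi_{z'}(t,s)}\le\sqrt2\,\abs{t-s}\,\abs{z-z'}.
\end{equation}
Set $K(s):=\sum_jl_jk_je^{-k_js}C_j(s)$, $H(s):=\int_s^\infty K$, and
\begin{equation}\label{eq:g}
g(t,z):=R(t)^T\!\int_{-\infty}^t\ax\bigl(K(t-s)\Phi_z(t,s)^T\bigr)ds.
\end{equation}
Up to the factor $\eps$, this is the mean drift of~\eqref{eq:b} when \eqref{eq:x} has been run since $-\infty$ with $\tb\equiv z$. It is bounded and Lipschitz in~$z$, uniformly in~$t$.

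\emph{Step 3: dissipation.}
Assume (i) and admissible gains. We claim there is $T\ge1$ such that, for all $t_0$ and~$z$,
\begin{equation}\label{eq:diss}
\int_{t_0}^{t_0+T}\!\inner{z}{g(t,z)}\,dt\le-\phi(z),\quad\phi(z):=\frac{\abs z^2}{1+\abs z^2}.
\end{equation}
In this step the constants $c$ do not depend on $t_0$, $z$ or~$T$. Write $Q=Q_z$. Since $\partial_sH(t-s)=K(t-s)$,
\begin{align*}
\inner{z}{g(t,z)}&=\int_{-\infty}^t\tr\bigl(\dot Q(t)K(t-s)Q(s)^T\bigr)ds\\
&=\tr\bigl(Q(t)^T\dot Q(t)H(0)\bigr)\\
&\quad-\int_{-\infty}^t\tr\bigl(\dot Q(t)H(t-s)\dot Q(s)^T\bigr)ds.
\end{align*}
The first term is zero, because $Q^T\dot Q$ is skew-symmetric and $H(0)$ is symmetric. Let $I:=[t_0,t_0+T]$. Splitting the last integral at $s=t_0$ and using the symmetry of~$H$, the left-hand side of~\eqref{eq:diss} equals $-D_1-D_2$, where
\begin{align*}
D_1&:=\frac12\int_I\!\int_I\tr\bigl(\dot Q(t)H(\abs{t-s})\dot Q(s)^T\bigr)ds\,dt,\\
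D_2&:=\int_I\tr\bigl(\dot Q(t)Y(t)\bigr)dt,\\
Y(t)&:=\int_{-\infty}^{t_0}H(t-s)\dot Q(s)^Tds.
\end{align*}

We first bound $D_2$. Let $k:=\min_jk_j$. From $\abs{\dot Q}=\sqrt2\abs z$ and $\abs{H(s)}\le ce^{-ks}$ we get $\abs{D_2}\le c\abs z^2$. We also have
\[
Y(t)=H(t-t_0)Q(t_0)^T-\int_{-\infty}^{t_0}K(t-s)Q(s)^Tds.
\]
By Assumption~\ref{as:main}(b), this yields $\abs{Y}+\abs{\dot Y}\le ce^{-k(t-t_0)}$. An integration by parts in $t$ then gives $\abs{D_2}\le c$. Altogether,
\begin{equation}\label{eq:D2}
\abs{D_2}\le c\,\phi(z).
\end{equation}

We next bound $D_1$ from below. The Fourier transform of $H(\abs\cdot)$ is $2\sum_jl_jS_j$. Let $F$ be the Fourier transform of $1_I\dot Q$, and let $Z$ solve $\dot Z+Z=1_I\dot QP$ with $Z=0$ before~$t_0$. Plancherel's theorem and~\eqref{eq:coerc} give
\begin{align*}
D_1&=\frac1{2\pi}\int_\RR\tr\Bigl(F\sum_jl_jS_j\,F^*\Bigr)d\eta\\
&\ge\frac\theta{2\pi}\int_\RR\frac{\abs{FP}^2}{1+\eta^2}\,d\eta=\theta\int_\RR\abs Z^2dt.
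\end{align*}
Since $P$ has rank two,
\[
\abs{\dot QP}^2=2\abs z^2-\abs{PRz}^2\ge\abs z^2.
\]
Moreover $\abs{\ddot Q}\le\sqrt2\abs z(\abs z+c_\omega)$. Let $J\subset I$ be an interval of length $h:=1/(2+2c_\omega+2\abs z)$. On $J$, the matrix $\dot QP$ stays within $\abs z/2$ of its value at the midpoint. If $\chi$ is the tent function of height one on~$J$, then $\int_J\chi=h/2$ and $\abs{\chi-\dot\chi}\le3/h$, so
\begin{align*}
\frac{h\abs z}4&\le\Bigl|\int_J\chi\,\dot QP\,dt\Bigr|=\Bigl|\int_J(\chi-\dot\chi)Z\,dt\Bigr|\\
&\le\frac3{\sqrt h}\Bigl(\int_J\abs Z^2dt\Bigr)^{1/2}.
\end{align*}
As $I$ contains at least $T/(2h)$ nonoverlapping such intervals,
\[
D_1\ge\theta\,Th^2\abs z^2/288\ge c\,T\phi(z).
\]
With \eqref{eq:D2}, this proves~\eqref{eq:diss} for $T$ large enough.

\emph{Step 4: averaging.}
This step uses only Assumption~\ref{as:main}, and holds for any fixed $T\ge1$. Put $t_m:=mT$, $I_m:=[t_m,t_{m+1}]$, $\eps_m:=\eps(t_m)$, $\tb_m:=\tb(t_m)$ and $g_m(z):=\int_{I_m}g(t,z)dt$. Let $\mathcal F_m$ be generated by $\mathcal G_{t_m}$ and the $w_j$ up to time~$t_m$, and let $\EE_m:=\EE[\,\cdot\,|\mathcal F_m]$. A random variable is said to be $O(\rho_m)$ if each of its $L^p$ norms, $p<\infty$, is at most $c_p\rho_m$, with $c_p$ independent of $m$ and~$t_*$. We construct $\mathcal F_m$-measurable vectors $z_m$ such that
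\begin{gather}
\sup_{t\in I_m}\abs{\tb(t)-z_m}=O(\eps_m),\label{eq:close}\\
z_{m+1}=z_m+\eps_mg_m(z_m)+\eps_m\Delta_m+r_m,\label{eq:rec}
\end{gather}
where $\Delta_m$ is $\mathcal F_{m+1}$-measurable, $\EE_m\Delta_m=0$, $\Delta_m=O(1)$ and $r_m=O(\eps_m^2)$.

For $\xi\in\RR^{3n}$ and $z\in\RR^3$, let $x^\circ$ solve~\eqref{eq:x} for $t\ge t_m$, with $x^\circ(t_m)=\xi$, with $z$ in place of~$\tb$, and without the~$w_j$. Define
\[
\Psi_m(\xi,z):=\int_{t_m}^\infty\!\Bigl(R^T\sum_jl_j\EE_m[x_j^\circ\times a_j]-g(t,z)\Bigr)dt.
\]
The integrand equals $R(t)^T\sum_jl_jG_j(t)$, where
\begin{align*}
G_j(t)&:=e^{-k_j(t-t_m)}\bigl(\Phi_z(t,t_m)\xi_j\bigr)\times\EE_ma_j(t)\\
&\quad+\!\int_{-\infty}^t\!k_je^{-k_j(t-s)}\ax\bigl(M_j(t,s)\Phi_z(t,s)^T\bigr)ds
\end{align*}
and
\[
M_j(t,s):=1_{s\ge t_m}\EE_m[a_j(t)a_j(s)^T]-C_j(t-s).
\]
The norm $\|M_j(t,s)\|_p$ is at most $\psi_p(s-t_m)$ for $s\ge t_m$, and is bounded for $s<t_m$. By Minkowski's inequality and~\eqref{eq:lip}, the integral defining $\Psi_m$ converges, and there is $\Lambda_m=O(1)$ such that, for all values of the arguments, $\abs{\Psi_m(\xi,z)}\le\Lambda_m(1+\abs\xi)$ and
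\begin{multline}\label{eq:Psi}
\abs{\Psi_m(\xi,z)-\Psi_m(\xi',z')}\\
\le\Lambda_m\bigl(\abs{\xi-\xi'}+(1+\abs\xi)\abs{z-z'}\bigr).
\end{multline}

By \eqref{eq:b}, \eqref{eq:mom} and the Burkholder--Davis--Gundy inequality, $\sup_{I_m}\abs{\tb-\tb_m}=O(\eps_m)$. Let $\bar x$ solve~\eqref{eq:x} on~$I_m$, with $\bar x(t_m)=x(t_m)$ and with $\tb_m$ in place of~$\tb$. Subtracting the two equations gives
\[
\abs{x_j(t)-\bar x_j(t)}\le\int_{I_m}\abs{\tb-\tb_m}\abs{x_j}\,ds=O(\eps_m).
\]
Since $\abs{\eps-\eps_m}\le T\eps_m^2$ on~$I_m$, it follows that
\begin{gather*}
\tb_{m+1}=\tb_m+\eps_mN_m+O(\eps_m^2),\\
N_m:=\int_{I_m}R^T\sum_jl_j\,\bar x_j\times(a_j\,dt+R\Sigma_jdw_j).
\end{gather*}
We now set
\begin{align*}
z_m&:=\tb_m+\eps_m\Psi_m\bigl(x(t_m),\tb_m\bigr),\\
\Delta_m&:=N_m+\Psi_{m+1}\bigl(\bar x(t_{m+1}),\tb_m\bigr)\\
&\qquad-g_m(\tb_m)-\Psi_m\bigl(x(t_m),\tb_m\bigr).
\end{align*}
Then \eqref{eq:close} holds and $\Delta_m=O(1)$. By~\eqref{eq:Psi}, replacing the arguments of $\Psi_{m+1}$ by $(x(t_{m+1}),\tb_{m+1})$ costs $O(\eps_m)$. So does replacing $g_m(\tb_m)$ by $g_m(z_m)$. This gives~\eqref{eq:rec}.

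To compute $\EE_m\Delta_m$, take $(\xi,z)=(x(t_m),\tb_m)$ in the definition of~$x^\circ$. The difference $\bar x-x^\circ$ is a stochastic integral, with mean zero given $\mathcal F_m$ and~$\mathcal G_\infty$. The random function $\Psi_{m+1}$ is $\mathcal G_\infty$-measurable and affine in~$\xi$. Under $\EE_m$ we may thus drop the $dw_j$ and replace $\bar x$ by~$x^\circ$. The identity $\EE_m\Delta_m=0$ then follows by splitting the integral defining $\Psi_m$ at $t_{m+1}$ and using $\EE_m\EE_{m+1}=\EE_m$.

Finally, $\sum\eps_m^2<\infty$ and~\eqref{eq:close} imply that $\sup_{I_m}\abs{\tb-z_m}\to0$ almost surely.

\emph{Step 5: convergence and rate.}
Assume (i) and admissible gains, and take $T$ from Step~3. Square~\eqref{eq:rec}, and use \eqref{eq:diss} together with $2\abs{z_m}\abs{r_m}\le\eps_m^2\abs{z_m}^2+\abs{r_m}^2/\eps_m^2$. We find
\begin{equation}\label{eq:RS}
\EE_m\abs{z_{m+1}}^2\le(1+\eps_m^2)\abs{z_m}^2-2\eps_m\phi(z_m)+\zeta_m,
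\end{equation}
where $\zeta_m\ge0$ is $\mathcal F_m$-measurable and $O(\eps_m^2)$. Hence $\sum(\eps_m^2+\zeta_m)<\infty$ almost surely. The theorem of \cite{Robbins1971} asserts that under these conditions $\abs{z_m}^2$ has a finite limit and $\sum\eps_m\phi(z_m)<\infty$, almost surely. As $\sum\eps_m=\infty$, the limit is zero. This proves global convergence and, with Step~1, that (i) implies~(ii).

For the rate, fix $m_0$ and let $A_m$ be the event that $\abs{z_i}\le1$ for $m_0\le i\le m$. By~\eqref{eq:RS}, the numbers $u_m:=\EE[1_{A_m}\abs{z_m}^2]$ satisfy
\[
u_{m+1}\le(1-\eps_m)u_m+c\,\eps_m^2.
\]
If $\gamma<1$, then $\eps_m/\eps_{m+1}=1+o(\eps_m)$, and $u_m/\eps_m$ is bounded by induction. If $\gamma=1$, then $\eps_m/\eps_{m+1}=1+T\eps_m$. Multiplying the $l_j$ by $L$ multiplies $g$ by~$L$, so the factor $1-\eps_m$ becomes $1-L\eps_m$ with the same~$T$. The induction then works for $L>T$. In both cases, with $A:=\bigcap_mA_m$,
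\begin{equation}\label{eq:rate}
\EE\bigl[1_A\abs{\tb(t)}^2\bigr]\le c\,\eps(t),\qquad t\ge0,
\end{equation}
where $c$ depends on~$m_0$. Since $\PP(A)\to1$ as $m_0\to\infty$, the rate follows.

\emph{Step 6: necessity.}
Clearly (ii) implies (iii). Assume (iii), and take the body at rest with $R=\mathrm I$. Then $g(t,z)=g(z)$ does not depend on~$t$. In~\eqref{eq:rec}, the series $\sum\eps_m\Delta_m$ and $\sum r_m$ converge almost surely, and $z_m\to0$. Hence $\sum\eps_mg(z_m)$ converges, which forces
\[
0=g(0)=\sum_jl_jk_j\int_0^\infty e^{-k_js}\ax C_j(s)\,ds.
\]
This holds on an open set of gains. Varying the $l_j$, we see that the Laplace transform of each $\ax C_j$ vanishes on an interval. So $\ax C_j\equiv0$, i.e., $C_j$ is symmetric.

If $\sum_jC_j(0)$ had rank at most one, all the $a_j$ would be multiples of a fixed unit vector~$u$. The body at rest with $b=0$, and the body with $R(t)=e^{tu_\times}$ and $b=-u$, would give the same measurements. The estimate could not converge to both biases.\qed
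\end{pf}

\begin{rem}
No estimator can work under Assumption~\ref{as:main} alone. Let $a$ be an isotropic Ornstein--Uhlenbeck process, see~\eqref{eq:OU}. For any $u\in\RR^3$, the process $e^{tu_\times}a(t)$ also satisfies the assumption. Seen from a body with $R=\mathrm I$ and bias~$b$, it gives the same measurements as $a$ seen from a body with $R(t)=e^{-tu_\times}$ and bias $b+u$.
\end{rem}

\begin{rem}
The independence of the motion is used in Step~4. The theorem does not cover fluctuations caused by the rotation of the body, nor a motion driven by feedback from the same sensors.
\end{rem}

The attitude may be unobservable under~(i), see Section~\ref{sec:example}. When two mean vectors are known, it is recovered by a slower copy of~\eqref{eq:obs1}.

\begin{cor}
Let Assumption~\ref{as:main} and (i) hold, with admissible gains and $\gamma<1$. Suppose the means $\bar a_1,\bar a_2$ of $a_1,a_2$ are linearly independent, and $C_j(s)\to\bar a_j\bar a_j^T$ as $s\to\infty$ for $j=1,2$. Let $\check\alpha_j$ solve~\eqref{eq:obs1}, starting from zero, with $k_j$ replaced by $\kappa(t):=\eps(t)^{1/3}$. Then, in probability,
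\[
\begin{pmatrix}\check\alpha_1&\check\alpha_2&\check\alpha_1\times\check\alpha_2\end{pmatrix}
\begin{pmatrix}\bar a_1&\bar a_2&\bar a_1\times\bar a_2\end{pmatrix}^{-1}-R^T\to0.
\]
\end{cor}

\begin{pf}
The weights $p_t(s):=\kappa(s)\exp(-\int_s^t\kappa)$, $0\le s\le t$, tend to zero uniformly as $t\to\infty$, and their integral tends to one. As the covariance of $a_j$ vanishes at infinity,
\[
\mu_j(t):=\int_0^tp_t(s)(a_j\,ds+R\Sigma_jdw_j)\to\bar a_j\quad\text{in }L^2.
\]
The difference $v:=R\check\alpha_j-\mu_j$ solves $\dot v=R\tb\times(v+\mu_j)-\kappa v$. Hence $\abs{v(t)}\le\int_0^tp_t\abs\tb\abs{\mu_j}\kappa^{-1}ds$, and \eqref{eq:rate} gives $\EE[1_A\abs{v(t)}]\le c\int_0^tp_t\,\eps^{1/6}ds\to0$. So $\check\alpha_j-R^T\bar a_j\to0$ in probability, and the result follows because rotations preserve cross products.\qed
\end{pf}

We now give two tuning rules, which need very little knowledge of the law of~$a_j$.

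\begin{prop}\label{prop:tuning}
Let Assumption~\ref{as:main} hold.
\begin{itemize}
\item[(a)] If $a_j$ is a function of the state of a stationary reversible Markov process, every $k_j>0$ is admissible.
\item[(b)] If $a_j$ is reversible to second order and differentiable in mean square, with
\begin{equation}\label{eq:band}
\EE[\dot a_j\dot a_j^T]\preceq\nu^2\,\EE[a_ja_j^T]
\end{equation}
for some $\nu\ge0$, every $k_j>\nu$ is admissible.
\end{itemize}
\end{prop}

\begin{pf}
We omit $j$ and fix a nonzero $v\in\mathcal E$.

(a) The Markov semigroup is self-adjoint. Hence $C$ is symmetric, and $v^TC(s)v=\int e^{-\lambda s}\mu(d\lambda)$ for a nonzero positive measure $\mu$ on $[0,\infty)$. Then
\[
v^TS(\eta)v=\int\frac{k\,\mu(d\lambda)}{(k+\lambda)^2+\eta^2}>0.
\]

(b) Rescale time so that $k=1$ and $\nu<1$. By Bochner's theorem, $v^TC(s)v=\int\cos(\tau s)\mu(d\tau)$ for a nonzero positive measure~$\mu$, and \eqref{eq:band} gives $\int(1-\tau^2)\mu(d\tau)>0$. With $q:=1+\eta^2-\tau^2$,
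\[
v^TS(\eta)v=\int\mathrm{Re}\,\frac{\mu(d\tau)}{(1+i\tau)^2+\eta^2}=\int\frac{q\,\mu(d\tau)}{q^2+4\tau^2}.
\]
Expanding both sides shows that
\begin{multline*}
(\eta^2+4)q-(1-\tau^2)(q^2+4\tau^2)\\
=\tau^2q^2+\eta^2(3+\tau^2)+3(1-\tau^2)^2\ge0.
\end{multline*}
Thus $v^TS(\eta)v\ge(\eta^2+4)^{-1}\int(1-\tau^2)\mu(d\tau)>0$.\qed
\end{pf}

Some condition on $k_j$ is needed, and the threshold in~(b) cannot be lowered.

\begin{prop}\label{prop:lock}
Let Assumption~\ref{as:main} hold with $n=1$ and $C_1(s)$ a multiple of the identity for all~$s$. Suppose $S_1(\eta_0)\prec0$ for some $\eta_0>0$. If $R\equiv\mathrm I$ and the initial state is fixed with $\abs{\tb(0)}>\eta_0$, then $\PP(\tb(t)\to0)$ tends to zero as $t_*\to\infty$. Whenever $0<k_1<\nu$, there is a Gaussian process that satisfies these hypotheses and~\eqref{eq:band}.
\end{prop}

\begin{pf}
Here $\Phi_z(t,s)=e^{(t-s)z_\times}$, and Rodrigues' formula turns~\eqref{eq:g} into $g(z)=-2l_1S_1(\abs z)z$. Choose $\eta_1\in(\eta_0,\abs{\tb(0)})$ with $S_1\prec0$ on $[\eta_0,\eta_1]$. Let $\chi$ be a smooth nonincreasing function of $\abs z$, equal to one for $\abs z\le\eta_0$ and to zero for $\abs z\ge\eta_1$. Then $\inner{\nabla\chi}{g}\le0$, so \eqref{eq:rec} and Taylor's formula give $\EE\chi(z_{m+1})\le\EE\chi(z_m)+c\eps_m^2$. By~\eqref{eq:close}, $\EE\chi(z_0)\le c\eps_0$. Fatou's lemma yields
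\[
\PP(\tb(t)\to0)\le c\Bigl(\eps_0+\sum_m\eps_m^2\Bigr).
\]
The constant does not depend on $t_*$, so the bound tends to zero.

For the example, take three independent stationary solutions of $\ddot a+\beta\dot a+\nu^2a=\text{white noise}$, with $\beta>0$ and unit variance. They satisfy~\eqref{eq:band} with equality. As $\beta\to0$, their correlation tends to $\cos\nu s$, and
\[
S_1(0)\to\frac{k_1(k_1^2-\nu^2)}{(k_1^2+\nu^2)^2}\,\mathrm I\prec0.
\]
It suffices to take $\beta$, and then $\eta_0$, small enough.\qed
\end{pf}

\section{An exactly solvable example}\label{sec:example}

We illustrate the observer on a model that can be computed in closed form. Let the $a_j$ be independent isotropic Ornstein--Uhlenbeck processes,
\begin{equation}\label{eq:OU}
da_j=-\lambda_ja_j\,dt+\sigma_j\sqrt{2\lambda_j}\,dB_j,\qquad\lambda_j,\sigma_j>0.
\end{equation}
In steady state they have mean zero and $C_j(s)=\sigma_j^2e^{-\lambda_js}\mathrm I$. By Theorem~\ref{th:main} and Proposition~\ref{prop:tuning}(a), the observer with decreasing gain is globally convergent for all $k_j,l_j>0$, even if $n=1$. The next statement shows that the attitude cannot be estimated here, and that the rate $t^{-1/2}$ is optimal.

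\begin{prop}
For the stationary model~\eqref{eq:OU}, the law of the measurements does not depend on~$R(0)$. Moreover, fix a bounded gyro signal $\omega_m$, a time $t>0$, and two biases with $\abs{b-b'}^{-2}=t\sum_j\lambda_j^{-1}$. For one of these biases, any given estimator based on the measurements up to time $t$ has an error of at least $\abs{b-b'}/2$ with probability at least~$1/4$.
\end{prop}

\begin{pf}
The vectors $\alpha_j:=R^Ta_j$ have law $\mathcal N(0,\sigma_j^2\mathrm I)$ at all times, and solve
\[
d\alpha_j=\bigl(\alpha_j\times(\omega_m-b)-\lambda_j\alpha_j\bigr)dt+\sigma_j\sqrt{2\lambda_j}\,dB_j',
\]
where the $B'_j$ are again independent Brownian motions. This does not involve~$R(0)$. By Girsanov's theorem, the relative entropy between the laws for $b$ and $b'$ on $[0,t]$ is
\[
\sum_j\frac{t\,\EE\abs{\alpha_j\times(b-b')}^2}{4\lambda_j\sigma_j^2}=\frac t2\abs{b-b'}^2\sum_j\frac1{\lambda_j}=\frac12.
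\]
By Pinsker's inequality their total variation distance is at most $1/2$, and sensor noise cannot increase it. The two error probabilities of any test between $b$ and $b'$ therefore add up to at least~$1/2$.\qed
\end{pf}

We finally return to the original observer, with $\eps\equiv1$. Put $\delta_j:=x_j-a_j=R(\hat\alpha_j-\alpha_j)$ and
\[
U:=\frac12\Bigl(\abs\tb^2+\sum_jl_j\abs{\delta_j}^2\Bigr)+\frac12\sum_j\frac{l_j\lambda_j}{k_j}\abs{x_j}^2.
\]
The first term is the Lyapunov function $V_1$ of \cite{MS2016}. Although the error system is nonlinear and time-varying, it has a Gibbs law with energy~$U$.

\begin{thm}\label{th:gibbs}
Consider the model~\eqref{eq:OU} with $\Sigma_j=0$, $\eps\equiv1$, and $\omega$ smooth and bounded. Assume the gains are matched, in the sense that
\begin{equation}\label{eq:temp}
\Theta:=\frac{l_j\lambda_j\sigma_j^2}{k_j+\lambda_j}
\end{equation}
does not depend on~$j$; this is no restriction if $n=1$. Then the Gaussian law $\pi$ with density proportional to $e^{-U/\Theta}$ is invariant for $X:=(\delta,x,\tb)$. For every initial law and every Borel set~$A$,
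\[
\PP(X(t)\in A)\to\pi(A)\quad\text{as }t\to\infty.
\]
In particular, $\hat b(t)$ converges in law to $\mathcal N(b,\Theta\,\mathrm I)$.
\end{thm}

\begin{pf}
By \eqref{eq:x}, \eqref{eq:b} and~\eqref{eq:OU}, the generator of $X$ is $\mathcal S+\mathcal A_t$, where
\[
\mathcal S:=\sum_j\bigl(\lambda_j\sigma_j^2\Delta_{\delta_j}-(k_j+\lambda_j)\delta_j\cdot\nabla_{\delta_j}\bigr)
\]
and $\mathcal A_t$ is the vector field
\begin{gather*}
\dot\delta_j=R\tb\times x_j+\lambda_jx_j,\qquad\dot x_j=R\tb\times x_j-k_j\delta_j,\\
\dot{\tb}=R^T\sum_jl_j\,\delta_j\times x_j.
\end{gather*}
By~\eqref{eq:temp}, $\mathcal S$ is symmetric in $L^2(\pi)$. The field $\mathcal A_t$ has zero divergence, and
\[
\mathcal A_tU=\sum_jl_j\bigl(\inner{\delta_j}{R\tb\times x_j}+\inner{R\tb}{\delta_j\times x_j}\bigr)=0,
\]
the terms in $\inner{\delta_j}{x_j}$ having cancelled. So $\mathcal A_t$ is skew-symmetric in $L^2(\pi)$. For $v,v'\in\RR^3$ we also have
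\begin{equation}\label{eq:brackets}
\begin{aligned}
\mathcal Y_{j,v}&:=[v\cdot\nabla_{\delta_j},\mathcal A_t]\\
&\;=-k_j\,v\cdot\nabla_{x_j}+l_jR^T(v\times x_j)\cdot\nabla_{\tb},\\
[\mathcal Y_{j,v},\mathcal Y_{j,v'}]&\;=2k_jl_jR^T(v\times v')\cdot\nabla_{\tb}.
\end{aligned}
\end{equation}
Together with the $v\cdot\nabla_{\delta_j}$, these fields span $\RR^{6n+3}$ at every point.

\emph{Invariance and an energy estimate.}
Let the initial law be $f_0\pi$, with $f_0$ smooth and bounded along with all its derivatives. Replace $\mathcal A_t$ by $\mathcal A_t^N:=\chi(U/N)\mathcal A_t$, where $\chi$ is smooth, compactly supported and equal to one on $[0,1]$. This field still has zero divergence and preserves~$U$, and the truncated process has a drift with bounded derivatives. Its density $f^N_t$ with respect to $\pi$ is the classical solution of $\partial_tf^N=(\mathcal S-\mathcal A_t^N)f^N$. Hence $0\le f^N\le\sup f_0$ and
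\[
\frac d{dt}\int(f^N_t)^2d\pi=-2\sum_j\lambda_j\sigma_j^2\int\abs{\nabla_{\delta_j}f_t^N}^2d\pi.
\]
Since $X$ does not explode, it agrees with the truncated process on $[0,t]$ with probability tending to one as $N\to\infty$. So $X(t)$ has a density $f_t$, which is the limit of $f_t^N$ in $L^1(\pi)$. The choice $f_0=1$ shows that $\pi$ is invariant. In general, $0\le f\le\sup f_0$, the equation $\partial_tf=(\mathcal S-\mathcal A_t)f$ holds in the sense of distributions, and by weak lower semicontinuity
\begin{equation}\label{eq:energy}
\int_0^\infty\!\!\int\abs{\nabla_\delta f_t}^2d\pi\,dt<\infty.
\end{equation}

\emph{Convergence.}
Let $t_i\to\infty$. Along a subsequence, $R(t_i+\cdot)$ converges uniformly on $[0,1]$, because $\omega$ is bounded, and $f_{t_i+\cdot}$ converges weakly-$*$ in $L^\infty$ to some~$\bar f$. By~\eqref{eq:energy}, $\nabla_\delta\bar f=0$. Hence $\partial_t\bar f+\mathcal A_t\bar f=0$, where $\mathcal A_t$ is now built from the limit of~$R$. Applying $v\cdot\nabla_{\delta_j}$ gives $\mathcal Y_{j,v}\bar f_t=0$, as a distribution in space, for almost every~$t$. By~\eqref{eq:brackets}, $\bar f_t$ is constant in space. Its integral is one, so $\bar f=1$.

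For $\varphi$ smooth and compactly supported, $t\mapsto\int\varphi f_t\,d\pi$ is globally Lipschitz. Its shifts converge weakly to the constant $\int\varphi\,d\pi$, so it tends to that constant. Since $f$ is bounded, this extends to all $\varphi\in L^1(\pi)$, and in particular to indicator functions.

Every absolutely continuous initial law is a limit in total variation of laws $f_0\pi$ as above, and the evolution does not increase this distance. The result thus holds for such laws. For the others we use the theorem of \cite{Hormander1967}: an operator $\sum_{i\ge1}\mathcal X_i^2+\mathcal X_0+c$ with smooth coefficients is hypoelliptic if the fields $\mathcal X_i$, $i\ge0$, and their iterated brackets span the tangent space everywhere. By~\eqref{eq:brackets}, this applies to the Fokker--Planck operator on $(0,\infty)\times\RR^{6n+3}$. The law of $X(t)$ is therefore absolutely continuous for almost every $t>0$, and we restart from such a time.\qed
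\end{pf}

\section{Conclusion}\label{sec:conclusion}

For stationary vectors that satisfy Assumption~\ref{as:main} and are independent of the motion, the observer of \cite{MS2016}, with a decreasing bias gain and large filter gains, needs no constant direction. Its global convergence is equivalent to second-order time reversibility together with a rank condition. For isotropic Ornstein--Uhlenbeck vectors measured without noise, the version with constant matched gains has a limiting Gaussian error, centered and with the explicit variance~\eqref{eq:temp}. Gyro noise, drifting biases, and fluctuations correlated with the motion are not covered, and no numerical or experimental validation has been carried out.

\end{document}
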